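\documentclass[11pt]{article}
\usepackage{algorithm,algorithmic,amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\DeclareMathOperator{\anti}{anti}
\DeclareMathOperator{\range}{range}
\newcommand{\calA}{{\mathcal A}}
\newcommand{\calB}{{\mathcal B}}
\newcommand{\calS}{{\mathcal S}}
\newcommand{\calU}{{\mathcal U}}
\newcommand{\bfT}{{\mathbf T}}
\newcommand{\bfS}{{\mathbf S}}
\newcommand{\bfM}{{\mathbf M}}
\newcommand{\bfN}{{\mathbf N}}
\newcommand{\bfY}{{\mathbf Y}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\ea}{\varepsilon^{\rm anti}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The exact cost of preserving antisymmetry\\ in low multilinear rank approximation}
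\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\textit{Key words:} antisymmetric tensor, multilinear rank, Tucker decomposition, best approximation, derangement.

\vspace{1ex}
\textit{AMS subject classification.} 15A69, 15A45, 65F99

\begin{abstract}
An antisymmetric tensor of order $d\ge 3$ can be approximated by tensors of multilinear rank at most $(r,\ldots,r)$ with or without imposing antisymmetry. For every $d$, we determine the largest ratio of the two optimal squared errors over all tensors, sizes, and ranks. It equals $8/5$ for $d=3$ and $d!/(d!-D_d)$ for $d\ge 4$, where $D_d$ is the number of derangements of $d$ objects. Preserving antisymmetry therefore increases the Frobenius norm error by a factor below $1.27$, whereas the higher-order SVD only gives the factor $\sqrt d$. The proof yields a randomized procedure that merges any $d$ factor matrices into one, makes no use of the tensor, and satisfies the sharp bound in expectation. We also disprove, for every rank $r\ge 3$, a conjecture raised by Begovi\'c Kova\v{c} and Kressner: there are nonempty open sets of real antisymmetric tensors of order three, of suitable size, for which no best approximation is antisymmetric.
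\end{abstract}

\section{Introduction}

Let $\calA\in\R^{n\times\cdots\times n}$ be an \emph{antisymmetric} tensor of order $d\ge 3$, so that exchanging two indices reverses the sign of an entry. There are two natural ways of compressing $\calA$ to multilinear rank $r$. One can use a general Tucker decomposition
\begin{equation}\label{eq:unstr}
 \calS\times_1U_1\times_2U_2\cdots\times_dU_d,\qquad \calS\in\R^{r\times\cdots\times r},\quad U_\mu\in\R^{n\times r},
\end{equation}
or one can insist on an antisymmetric approximation
\begin{equation}\label{eq:str}
 \calS\times_1U\times_2U\cdots\times_dU,\qquad \calS\text{ antisymmetric},\quad U\in\R^{n\times r}.
\end{equation}
We let $\varepsilon_r(\calA)$ and $\ea_r(\calA)$ denote the smallest errors in the Frobenius norm that can be achieved with~\eqref{eq:unstr} and~\eqref{eq:str}, respectively. When $\calA$ is a wave function of $d$ fermions, \eqref{eq:str} is the multiconfiguration approximation with $r$ orbitals~\cite{Giesbertz2014,Zhang2014}, and a tensor that is not antisymmetric is not an admissible state. General purpose algorithms, such as the higher-order orthogonal iteration (HOOI), return the form~\eqref{eq:unstr}. The question is how much accuracy has to be given up when passing from~\eqref{eq:unstr} to~\eqref{eq:str}.

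Begovi\'c Kova\v{c} and Kressner~\cite{BK} developed algorithms for~\eqref{eq:str} and noticed that HOOI usually converges to an antisymmetric tensor on its own. This led them to raise, with some caution, the conjecture that $\ea_r(\calA)=\varepsilon_r(\calA)$ holds for generic $\calA$ when $d=3$ and $r\ge3$; see~\cite[Remark 3.1 and Sec.~3.3]{BK}. For symmetric tensors, the corresponding equality is a classical theorem when $r=1$~\cite{Banach1938,Friedland2013}. Larger ranks are discussed in~\cite{Friedland2016,Ishteva2013}, and a loss of symmetry in the different setting of orthogonal approximations is shown in~\cite{Mickelin2019}. For antisymmetric tensors, the only general comparison we are aware of is
\begin{equation}\label{eq:hosvd}
 \ea_r(\calA)^2\le d\,\varepsilon_r(\calA)^2 .
\end{equation}
It holds because the truncated higher-order SVD~\cite{DeLathauwer2000} is quasi-optimal and retains antisymmetry~\cite[Sec.~2.2]{BK}.

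We replace the factor $d$ in~\eqref{eq:hosvd} by the best possible constant. Let $D_d$ be the number of permutations of $d$ objects without fixed point, and set
\begin{equation}\label{eq:pd}
 p_3=\frac38,\qquad p_d=\frac{D_d}{d!}=\sum_{k=0}^d\frac{(-1)^k}{k!}\quad(d\ge4),\qquad c_d=1-p_d .
\end{equation}
Our main result, Corollary~\ref{cor:main}, states that
\begin{equation}\label{eq:main}
 \ea_r(\calA)^2\le\frac1{c_d}\,\varepsilon_r(\calA)^2
\end{equation}
for all $n$, $r$, and all antisymmetric $\calA$, and that equality with nonzero errors occurs for every $d$. The first values of the constant are
\[
\begin{array}{c|cccccc}
 d&3&4&5&6&\cdots&\infty\\ \hline
 1/c_d&8/5&8/5&30/19&144/91&\cdots&e/(e-1).
\end{array}
\]
In particular, $\ea_r(\calA)\le1.265\,\varepsilon_r(\calA)$ for every order $d\ge3$. The cost of antisymmetry thus stays bounded as the number of particles grows, but it does not disappear. We also show that the conjecture from~\cite{BK} fails on a nonempty open set of tensors for each $r\ge3$, as soon as $n\ge\max\{7,r+1\}$.

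The inequality~\eqref{eq:main} is a consequence of a stronger statement, Theorem~\ref{thm:main}. From \emph{any} factors $U_1,\ldots,U_d$ we construct a random factor $U$ whose expected squared error is at most $1/c_d$ times the original one, simultaneously for all antisymmetric tensors. There are two commutative precedents for the constants that appear. The factor $1-1/e$ is familiar from the rounding of coverage problems with a cardinality constraint~\cite{Ageev2004}. Moreover, when all $U_\mu$ consist of coordinate vectors, the error of~\eqref{eq:unstr} is governed by permanents of $0$--$1$ matrices, whose maxima for a given number of zeros are studied in~\cite{Brualdi1988}. The difficulty here is that the projectors belonging to $U_1,\ldots,U_d$ do not commute. This affects the answer, as $p_3>D_3/3!$ shows. We deal with it by an inequality for symmetrized Kronecker products (Lemma~\ref{lem:exchange}) and a deflation step that leaves the constant unchanged (Lemma~\ref{lem:deflate}). Two known tools enter as well, the shorted operator~\cite{Anderson1975} and Sampford's sampling scheme~\cite{Sampford1967}.

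Section~\ref{sec:errors} expresses both errors in terms of projectors. Section~\ref{sec:corank} treats the rank $n-1$, where the constants~\eqref{eq:pd} and the extremal tensors arise. The bound for general ranks is proved in Section~\ref{sec:general}, and Section~\ref{sec:rankd} contains counterexamples for the smallest nontrivial rank $r=d$.

\section{Approximation errors and projectors}\label{sec:errors}

We begin by fixing notation. All projectors are orthogonal, $\preceq$ is the Loewner order, and $I$ is an identity of suitable size. We write $(X_1\otimes\cdots\otimes X_d)\calA$ for $\calA\times_1X_1\cdots\times_dX_d$. A Kronecker product of positive semidefinite matrices is positive semidefinite and monotone in each factor. A bar denotes an average over $\mu=1,\ldots,d$, as in $\bar Q=\frac1d\sum_\mu Q_\mu$. From~\eqref{eq:pd} we have
\begin{equation}\label{eq:pbounds}
 \frac1d<\frac{11}{30}\le p_d\le\frac38,\qquad \frac58\le c_d\le\frac{19}{30}\qquad(d\ge3).
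\end{equation}

Let $\anti$ denote the projector onto the antisymmetric tensors. Given an orthonormal basis $x_1,\ldots,x_n$ of $\R^n$, the normalized Slater determinants
\[
 x_J=\sqrt{d!}\,\anti(x_{i_1}\otimes\cdots\otimes x_{i_d}),\qquad J=\{i_1<\cdots<i_d\},
\]
form an orthonormal basis of the space of antisymmetric tensors. For the standard basis we write $e_J$. If $Xx_i=\xi_ix_i$ for all $i$, then $X^{\otimes d}x_J=\big(\prod_{i\in J}\xi_i\big)x_J$.

For fixed factors, the best core tensor is obtained by orthogonal projection. Hence
\[
 \varepsilon_r(\calA)=\min_{P_1,\ldots,P_d}\|\calA-(P_1\otimes\cdots\otimes P_d)\calA\|,\qquad
 \ea_r(\calA)=\min_P\|\calA-P^{\otimes d}\calA\|,
\]
with the minima taken over projectors of rank at most $r$. Both quantities are distances to a set and thus continuous in $\calA$. Neither changes when $\calA$ is bordered with zeros, because restricting an approximation to the original index range preserves antisymmetry and increases neither its ranks nor its error.

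Our main object is the symmetrized Kronecker product
\begin{equation}\label{eq:defT}
 \bfT(X_1,\ldots,X_d)=\frac1{d!}\sum_{\pi\in S_d}X_{\pi(1)}\otimes\cdots\otimes X_{\pi(d)} .
\end{equation}
For antisymmetric $\calA$, the number $\langle\calA,(X_{\pi(1)}\otimes\cdots\otimes X_{\pi(d)})\calA\rangle$ does not depend on $\pi$. Projectors $P_1,\ldots,P_d$ therefore satisfy
\begin{equation}\label{eq:errT}
 \|\calA-(P_1\otimes\cdots\otimes P_d)\calA\|^2=\|\calA\|^2-\langle\calA,\bfT(P_1,\ldots,P_d)\calA\rangle .
\end{equation}

\section{Multilinear rank-$(n-1)$ approximation}\label{sec:corank}

When only one direction is discarded in each mode, the operator~\eqref{eq:defT} can be diagonalized on antisymmetric tensors, whether or not the projectors commute. Its eigenvalues are values of the symmetric polynomial
\begin{equation}\label{eq:phi}
 \varphi(y_1,\ldots,y_d)=\sum_{K\subseteq\{1,\ldots,d\}}(-1)^{|K|}\frac{(d-|K|)!}{d!}\prod_{k\in K}y_k .
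\end{equation}

\begin{lemma}\label{lem:diag}
Let $P_\mu=I-v_\mu v_\mu^T$ with unit vectors $v_1,\ldots,v_d\in\R^n$. Let $x_1,\ldots,x_n$ be orthonormal eigenvectors of $L=\sum_\mu v_\mu v_\mu^T$ with eigenvalues $\lambda_1,\ldots,\lambda_n$. Then
\[
 \bfT(P_1,\ldots,P_d)\,x_J=\varphi(\lambda_{i_1},\ldots,\lambda_{i_d})\,x_J\qquad\text{for all }J=\{i_1<\cdots<i_d\}.
\]
\end{lemma}

\begin{proof}
Let $X^{(k)}$ denote multiplication with $X$ in mode $k$. Expanding~\eqref{eq:defT} gives
\[
 \bfT(P_1,\ldots,P_d)=\sum_{K\subseteq\{1,\ldots,d\}}(-1)^{|K|}\frac{(d-|K|)!}{d!}\sum_{\sigma}\prod_{k\in K}\big(v_{\sigma(k)}v_{\sigma(k)}^T\big)^{(k)},
\]
where $\sigma$ runs over the injective maps from $K$ to $\{1,\ldots,d\}$. Contracting an antisymmetric tensor with the same vector in two modes gives zero~\cite[Lemma 4.1]{BK}. On antisymmetric tensors we may therefore let $\sigma$ run over all maps. The inner sum then becomes $\prod_{k\in K}L^{(k)}$. Since $\varphi$ is symmetric, the resulting operator multiplies each of the $d!$ terms of $x_J$ by $\varphi(\lambda_{i_1},\ldots,\lambda_{i_d})$.
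\end{proof}

\subsection{A scalar inequality}

The matrix $L$ in Lemma~\ref{lem:diag} is positive semidefinite and has trace $d$. We thus need to bound $\varphi$ on a simplex.

\begin{lemma}\label{lem:scalar}
Let $d\ge3$ and $y_1,\ldots,y_d\ge0$ with $N:=(y_1+\cdots+y_d)/d\le1$. Then $\varphi(y_1,\ldots,y_d)\le1-c_dN$.
\end{lemma}

\begin{proof}
We may assume $N>0$ and start with a standard reduction; compare~\cite{Hoeffding1956}. Among the maximizers of $\varphi$ for fixed $N$, choose one with the fewest nonzero coordinates. As a function of two coordinates $y,y'$, the polynomial has the form $\alpha+\beta(y+y')+\gamma yy'$. Suppose that $y,y'$ are positive and different. If $\gamma>0$, replacing both by their mean increases $\varphi$. If $\gamma\le0$, replacing them by $y+y'$ and $0$ does not decrease $\varphi$. Both contradict our choice. Hence, for some $1\le j\le d$, the maximizer has $j$ coordinates equal to $dN/j$ and the others equal to zero. Its value is
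\[
 \varphi_j(N)=\sum_{k=0}^d b_k\frac{(-N)^k}{k!},\qquad b_k=\prod_{i=0}^{k-1}\frac{1-i/j}{1-i/d},
\]
where $1=b_0=b_1\ge b_2\ge\cdots\ge b_d\ge0$ and $b_k=0$ for $k>j$. On $[0,1]$, the terms of the alternating sum $\varphi_j''(N)=\sum_kb_{k+2}(-N)^k/k!$ do not increase in modulus, so $\varphi_j$ is convex. Because of $\varphi_j(0)=1$, it remains to show that $\varphi_j(1)\le p_d$.

For $d=3$, the values for $j=1,2,3$ are $0$, $3/8$, and $1/3$. Now let $d\ge4$. Then $\varphi_d(1)=p_d$. For $j<d$, summation by parts gives
\begin{equation}\label{eq:abel}
 p_d-\varphi_j(1)=\sum_{i=1}^{d-1}a_it_{i+1},\qquad a_i=b_i-b_{i+1}\ge0,\qquad t_k=\sum_{l=k}^d\frac{(-1)^l}{l!}.
\end{equation}
We have $a_i=b_i\,\frac{i(d-j)}{j(d-i)}$ for $i\le j$ and $a_i=0$ for $i>j$. For $i<j$, it follows that
\[
 \frac{a_{i+1}}{a_i}=\frac{i+1}{i}\cdot\frac{j-i}{j}\cdot\frac{d}{d-1-i}\le\frac{2d}{d-1}\le\frac83,
\]
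where we used $(j-i)/j\le(d-1-i)/(d-1)$. The number $t_k$ has sign $(-1)^k$ and modulus at most $1/k!$. By~\eqref{eq:pbounds}, $t_2/|t_3|=p_d/(\frac12-p_d)\ge11/4$. For even $k$ with $4\le k<d$ we have $t_k=1/k!-|t_{k+1}|\ge k|t_{k+1}|$. Both ratios exceed $8/3$, and so $a_it_{i+1}+a_{i+1}t_{i+2}\ge0$ for every odd $i\le d-2$. If the last term of~\eqref{eq:abel} is left unpaired, its index is odd and the term is nonnegative. This shows $\varphi_j(1)\le p_d$.
\end{proof}

\subsection{Extremal tensors}

The following construction realizes the two values
\begin{equation}\label{eq:twovalues}
 \varphi\Big(\frac d2,\frac d2,0,\ldots,0\Big)=\frac{d}{4(d-1)},\qquad \varphi(1,\ldots,1)=\frac{D_d}{d!}.
\end{equation}

\begin{theorem}\label{thm:examples}
Let $d\ge3$ and $n>r\ge d+1$.
\begin{itemize}
\item[(i)] There is an antisymmetric $\calA\in\R^{n\times\cdots\times n}$ with $\ea_r(\calA)=1$ and $\varepsilon_r(\calA)^2\le1-\frac{d}{4(d-1)}$. For $d=3$, this bound equals $c_3$.
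\item[(ii)] If $d\ge4$ and either $r=2d-1$ or $r\ge2d+1$, there is an antisymmetric $\calA\in\R^{n\times\cdots\times n}$ with $\ea_r(\calA)=1$ and $\varepsilon_r(\calA)^2\le c_d$.
\end{itemize}
\end{theorem}

\begin{proof}
By bordering with zeros, it suffices to consider $n=r+1$. For (i), let $j=3$ if $r=d+2$ and $j=2$ otherwise. For (ii), let $j=d$. In all cases, $n_0=n-j$ satisfies $n_0=d$ or $n_0\ge d+2$. By~\cite[Theorem 2.2]{BK}, for each such $n_0$ there is an antisymmetric $n_0\times\cdots\times n_0$ tensor $\calA_0$ of multilinear rank $n_0$. We scale it such that $d\,\|\calA_0\times_1w^T\|^2\ge\|w\|^2$ for all $w\in\R^{n_0}$, border it with zeros, and set
\[
 \calA=\calA_0+e_J,\qquad J=\{1,\ldots,d-j\}\cup\{n_0+1,\ldots,n\}.
\]

Let $P=I-vv^T$ with a unit vector $v$. In the expansion of $P^{\otimes d}\calA$, all terms containing $vv^T$ twice vanish. Therefore
\[
 \|\calA-P^{\otimes d}\calA\|^2=d\,\|\calA\times_1v^T\|^2=d\,\|\calA_0\times_1v^T\|^2+\sum_{i\in J}v(i)^2\ge1 .
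\]
The second equality holds because $j\ge2$, so that every nonzero entry of $e_J\times_1v^T$ has an index larger than $n_0$. The value $1$ is attained for $v=e_n$, and hence $\ea_r(\calA)=1$.

For (i), we choose $v_\mu=\cos(\mu\pi/d)e_{n-1}+\sin(\mu\pi/d)e_n$, so that $L=\frac d2(e_{n-1}e_{n-1}^T+e_ne_n^T)$. For (ii), we choose $v_\mu=e_{n_0+\mu}$. According to Lemma~\ref{lem:diag}, the operator $\bfT(P_1,\ldots,P_d)$ fixes $\calA_0$ and multiplies $e_J$ by the first or the second value in~\eqref{eq:twovalues}, respectively. The bounds now follow from~\eqref{eq:errT}.
\end{proof}

Part (ii) explains the derangements. An antisymmetric approximation that lacks one of the $d$ orbitals of $e_J$ loses this determinant entirely. An unstructured approximation can drop the $\mu$th orbital in mode $\mu$. It then keeps exactly those entries of $e_J$ that belong to permutations without fixed point.

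\section{Approximation of general multilinear rank}\label{sec:general}

This section shows that no rank is worse than $n-1$. Given projectors $P_1,\ldots,P_d$ of rank $r<n$, we set $Q_\mu=I-P_\mu$ and consider the average $\bar Q$. Its eigenvalues lie in $[0,1]$ and sum to $m=n-r$. If one of them is at least $c_d$, we will remove its eigenvector and use induction on $n$. If all of them are below $c_d$ and $m\ge2$, we will remove $m$ eigenvectors at random.

\subsection{An inequality for symmetrized Kronecker products}

Both steps rest on the next lemma, which controls the effect of replacing a part $R_\mu$ of $Q_\mu$ by a multiple of its average. Antisymmetry plays no role in it.

\begin{lemma}\label{lem:exchange}
Let $1/d\le\theta<1$ and $0<s\le1/(1-\theta)$. For symmetric matrices $0\preceq P_\mu\preceq I$ and $R_\mu\succeq0$, set
\[
 M=I-s\bar R,\qquad P'_\mu=P_\mu+R_\mu-s\bar R,\qquad\mu=1,\ldots,d .
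\]
If $0\preceq P'_\mu\preceq M$ for all $\mu$, then
\[
 \bfT(P_1,\ldots,P_d)\preceq\bfT(P'_1,\ldots,P'_d)+\theta\,(I-M^{\otimes d}).
\]
\end{lemma}

\begin{proof}
We change one mode at a time. With a uniformly distributed $\pi\in S_d$, let
\[
 \bfT_j=\E\big[P'_{\pi(1)}\otimes\cdots\otimes P'_{\pi(j)}\otimes P_{\pi(j+1)}\otimes\cdots\otimes P_{\pi(d)}\big],\qquad j=0,\ldots,d .
\]
Fix $j\ge1$. Put $X_{\mu,l}=P'_\mu$, $M_l=M$ for $l<j$, and $X_{\mu,l}=P_\mu$, $M_l=I$ for $l>j$. Then $0\preceq X_{\mu,l}\preceq M_l$. In the products below, each factor acts on the mode given by its mode index, regardless of the order in which the factors are written. Define
\[
 \bfS_\mu=\E\Big[\bigotimes_{l\ne j}X_{\pi(l),l}\ \Big|\ \pi(j)=\mu\Big],\qquad\bfM=\bigotimes_{l\ne j}M_l,
\]
so that $0\preceq\bfS_\mu\preceq\bfM$. We claim that
\begin{equation}\label{eq:swap}
 d\,\bar\bfS\preceq(d-1)\bfS_\mu+\bfM\qquad\text{for every }\mu .
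\end{equation}

To see this, draw $\pi$ conditionally on $\pi(j)=\mu$ and exchange $\pi(j)$ with $\pi(l)$, where $l$ is uniform in $\{1,\ldots,d\}$. The result is uniform in $S_d$. Abbreviating $X_l=X_{\pi(l),l}$ and writing $\E_\mu$ for the conditional expectation, we obtain
\[
 d\,\bar\bfS=\bfS_\mu+\sum_{l\ne j}\E_\mu\Big[X_{\mu,l}\otimes\bigotimes_{k\ne j,l}X_k\Big]
 \preceq d\,\bfS_\mu+\E_\mu\Big[\sum_{l\ne j}(M_l-X_l)\otimes\bigotimes_{k\ne j,l}X_k\Big],
\]
where we used $X_{\mu,l}\preceq X_l+(M_l-X_l)$. All terms in the expansion of $\bfM=\bigotimes_{l\ne j}\big(X_l+(M_l-X_l)\big)$ are positive semidefinite. The last sum is therefore bounded by $\bfM-\bigotimes_{l\ne j}X_l$, which proves~\eqref{eq:swap}.

Since $\theta\ge1/d$ and $\bfS_\mu\preceq\bfM$, \eqref{eq:swap} implies $\bar\bfS\preceq(1-\theta)\bfS_\mu+\theta\bfM$. With $s(1-\theta)\le1$, this gives $s\bar\bfS-\bfS_\mu\preceq s\theta\bfM$. Letting the first factor act on mode $j$, we arrive at
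\begin{align*}
 \bfT_{j-1}-\bfT_j&=\frac1d\sum_{\mu=1}^d(s\bar R-R_\mu)\otimes\bfS_\mu=\frac1d\sum_{\mu=1}^dR_\mu\otimes(s\bar\bfS-\bfS_\mu)\\
 &\preceq s\theta\,\bar R\otimes\bfM=\theta\,(I-M)\otimes\bfM .
\end{align*}
In the natural order of the modes, the last operator is $\theta\,M^{\otimes(j-1)}\otimes(I-M)\otimes I^{\otimes(d-j)}$. The sum over $j$ telescopes to $\theta(I-M^{\otimes d})$.
\end{proof}

\subsection{Deflation of a large eigenvalue}

To reduce the dimension by means of Lemma~\ref{lem:exchange}, we need $M$ to be singular while every $P'_\mu$ still has rank at most $r$. Both can be achieved by solving a nonlinear matrix equation.

\begin{lemma}\label{lem:deflate}
Let $P_1,\ldots,P_d$ be projectors and $Q_\mu=I-P_\mu$. Assume that the largest eigenvalue $q$ of $\bar Q$ satisfies $q\ge c_d$, and let $v$ be a corresponding unit eigenvector. Then there is a matrix $0\preceq M\preceq I$ with $Mv=0$ such that the projectors $\hat P_\mu$ onto $\range(M^{1/2}P_\mu)$ satisfy
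\begin{equation}\label{eq:deflate}
 \bfT(P_1,\ldots,P_d)-p_dI\preceq(M^{1/2})^{\otimes d}\big(\bfT(\hat P_1,\ldots,\hat P_d)-p_dI\big)(M^{1/2})^{\otimes d}.
\end{equation}
\end{lemma}

\begin{proof}
For any $M\succeq0$, let $\hat P_\mu$ be defined as in the statement and set $[M]_\mu=M^{1/2}(I-\hat P_\mu)M^{1/2}$. This is the shorted operator~\cite{Anderson1975} of $M$ with respect to $\range(Q_\mu)$. By its definition,
\begin{equation}\label{eq:short}
 x^T[M]_\mu x=\min_{y\in\range(P_\mu)}(x+y)^TM(x+y).
\end{equation}
It follows that $0\preceq[M]_\mu\preceq M$, that $[I]_\mu=Q_\mu$, and that $[M]_\mu$ is monotone in $M$. As two infima can be interchanged, \eqref{eq:short} also shows that $[M_k]_\mu\to[M]_\mu$ whenever $M_k$ decreases to $M$.

Consider the iteration
\begin{equation}\label{eq:iteration}
 M_0=I-vv^T,\qquad M_{k+1}=F(M_k),\qquad F(M)=I-\frac1{qd}\sum_{\mu=1}^d\big(Q_\mu-[M]_\mu\big).
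\end{equation}
Let $0\preceq M\preceq M_0$. Then $0\preceq[M]_\mu\preceq Q_\mu$, and therefore $0\preceq I-\bar Q/q\preceq F(M)\preceq I$. Moreover, $Mv=0$ implies $[M]_\mu v=0$, so that $F(M)v=v-\bar Qv/q=0$. Together, these facts give $0\preceq F(M)\preceq M_0$. Because $F$ is monotone, the sequence $M_k$ decreases, and its limit $M$ satisfies $0\preceq M\preceq M_0$ and $F(M)=M$.

We now apply Lemma~\ref{lem:exchange} with $\theta=p_d$, $s=1/q$, and $R_\mu=Q_\mu-[M]_\mu\succeq0$. These parameters are admissible by~\eqref{eq:pbounds} and $q\ge c_d$. The equation $F(M)=M$ reads $M=I-s\bar R$, and
\[
 P'_\mu=P_\mu+Q_\mu-[M]_\mu-(I-M)=M^{1/2}\hat P_\mu M^{1/2}
\]
lies between $0$ and $M$. The conclusion of Lemma~\ref{lem:exchange} is~\eqref{eq:deflate}.
\end{proof}

\subsection{Sampling from small eigenvalues}

Let $q_1,\ldots,q_n\in[0,1)$ have an integer sum $m\ge1$. Let $B$ be the random subset of $\{1,\ldots,n\}$ that contains each $i$ independently with probability $q_i$. Sampford's scheme~\cite{Sampford1967} draws a set $S$ of exactly $m$ indices according to
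\begin{equation}\label{eq:sampford}
 \PP(S=K)=\frac1Z\,\PP(B=K)\sum_{i\in K}(1-q_i),\qquad|K|=m,
\end{equation}
with a normalizing constant $Z$. It is known that $\PP(i\in S)=q_i$. The union bound obtained from this is slightly too weak for our purpose, and the following lemma improves on it.

\begin{lemma}\label{lem:sample}
Let $d\ge3$, $m\ge2$, and $q_i\le c_d$ for all $i$. Then every set $J$ of $d$ indices satisfies
\begin{equation}\label{eq:sample}
 c_d\,\PP(S\cap J\ne\emptyset)\le\ell(J):=\frac{d-1}d\Big(1-\prod_{i\in J}\Big(1-\frac{d\,q_i}{d-1}\Big)\Big).
\end{equation}
\end{lemma}

\begin{proof}
We first derive a lower bound for the probability that $S$ avoids a set $J$ of arbitrary size. Let $Y=|B\setminus J|$ and
\[
 N=\sum_{i\in J}q_i,\qquad\rho=\prod_{i\in J}(1-q_i),\qquad u=\PP(Y\le m-1),\qquad w=\E(m-1-Y)_+ .
\]
Note that $w\ge\PP(Y\le m-2)>0$. For $i\notin J$, the variable $Y_i=Y-\one_{i\in B}$ is independent of $\one_{i\in B}$, and so
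\[
 \E\big[(1-q_i)\one_{i\in B}\one_{Y=m}\big]=q_i(1-q_i)\,\PP(Y_i=m-1)=\E\big[(q_i-\one_{i\in B})\one_{Y\le m-1}\big].
\]
Summing over $i\notin J$ and using~\eqref{eq:sampford} gives
\[
 Z\,\PP(S\cap J=\emptyset)=\rho\,\E\big[(m-N-Y)\one_{Y\le m-1}\big]=\rho\big(w+(1-N)u\big).
\]
The case $J=\emptyset$ shows that $Z=\E(m-|B|)_+>0$. Distinguishing whether $B$ meets $J$, we find $Z\le\rho(w+u)+(1-\rho)w=w+\rho u$, with equality if $|J|=1$. With $t=u/w$, it follows that
\begin{equation}\label{eq:miss}
 \PP(S\cap J=\emptyset)\ge\rho\,\frac{1+(1-N)t}{1+\rho t},
\end{equation}
again with equality if $|J|=1$. In particular, we recover $\PP(i\in S)=q_i$.

From now on let $|J|=d$. The factors in~\eqref{eq:sample} are positive because $c_d<2/3$. The inequality between the arithmetic and geometric means yields
\[
 \ell(J)\ge h_d(N):=\frac{d-1}d\Big(1-\Big(1-\frac N{d-1}\Big)^d\Big)=\int_0^N\Big(1-\frac x{d-1}\Big)^{d-1}\,{\rm d}x .
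\]
The function $h_d$ is increasing and concave on $[0,d-1]$, and $h_d\ge h_4$ on $[0,3]$ for $d\ge4$. Direct evaluation gives
\[
 h_3(\tfrac78)>0.548,\qquad h_3(\tfrac{31}{25})>0.630,\qquad h_4(\tfrac78)>0.561,\qquad h_4(\tfrac{31}{25})>0.661 .
\]
Since $c_3=5/8$ and $c_d\le19/30$, we conclude for all $d\ge3$ that
\begin{equation}\label{eq:twopoints}
 h_d(\tfrac78)\ge\tfrac78\,c_d,\qquad h_d(\tfrac{31}{25})\ge c_d .
\end{equation}

Three cases are now immediate. If $N\le7/8$, then concavity and the union bound give $\ell(J)\ge c_dN\ge c_d\PP(S\cap J\ne\emptyset)$. If $N\ge31/25$, then $\ell(J)\ge c_d$. If $\rho\le3/20$, we also have $\ell(J)\ge c_d$. Indeed, $\ell(J)\ge\frac34(1-\rho)>\frac{19}{30}$ for $d\ge4$, while for $d=3$ the inequality $1-\frac32q_i\le(1-q_i)^{3/2}$ gives $\ell(J)\ge\frac23(1-\rho^{3/2})>\frac58$.

It remains to treat $7/8<N<31/25$ and $\rho>3/20$. By concavity and~\eqref{eq:twopoints},
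\begin{equation}\label{eq:chord}
 1-\frac{\ell(J)}{c_d}\le\frac{25}{73}\Big(\frac{31}{25}-N\Big)\le\frac18 .
\end{equation}
Because of $\PP(Y=m-2)\ge(1-q_i)\PP(Y_i=m-2)$ and $1-q_i\ge11/30$,
\[
 (m-1)\,\PP(Y=m-1)=\sum_{i\notin J}q_i\,\PP(Y_i=m-2)\le\frac{30}{11}(m-N)\,\PP(Y=m-2).
\]
Here $(m-N)/(m-1)\le9/8$, and hence $t\le1+\frac{30}{11}\cdot\frac98<\frac{25}6$. The right-hand side of~\eqref{eq:miss} is monotone in $t$. Evaluating it at $t=0$ and $t=25/6$ shows that
\[
 \PP(S\cap J=\emptyset)\ge\min\Big\{\rho,\ \frac{\rho}{\rho+6/25}\Big(\frac{31}{25}-N\Big)\Big\}
 \ge\min\Big\{\frac3{20},\ \frac5{13}\Big(\frac{31}{25}-N\Big)\Big\}.
\]
As $3/20>1/8$ and $5/13>25/73$, comparison with~\eqref{eq:chord} proves~\eqref{eq:sample}.
\end{proof}

\subsection{The sharp bound}

Algorithm~\ref{alg:merge} combines the constructions above. It takes the column spaces of $d$ factor matrices and returns a single subspace. The tensor is not among its inputs.

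\begin{algorithm}[H]\small
\caption{Merging subspaces $\calU_1,\ldots,\calU_d\subseteq V$ of dimension at most $r$}
\label{alg:merge}
\begin{algorithmic}
\STATE Set $m=\dim V-r$. If $m\le0$, return $V$.
\STATE Enlarge each $\calU_\mu$ to dimension $r$, and let $Q_\mu$ project onto its orthogonal complement in $V$.
\STATE Compute the eigenvalues $q_1\ge q_2\ge\cdots$ of $\bar Q$ and orthonormal eigenvectors $x_1,x_2,\ldots$
\IF{$m=1$}
\STATE Draw an index $i$ with probability $q_i$ and return $V\cap x_i^\perp$.
\ELSIF{$q_1<c_d$}
\STATE Draw $S$ according to~\eqref{eq:sampford} and return $\text{span}\{x_i:i\notin S\}$.
\ELSE
\STATE Let $M$ be the limit of~\eqref{eq:iteration} with $v=x_1$ and $q=q_1$.
\STATE Apply the algorithm to $M^{1/2}\calU_1,\ldots,M^{1/2}\calU_d\subseteq V\cap x_1^\perp$, with result $\hat\calU$.
\STATE Return $M^{1/2}\hat\calU$.
\ENDIF
\end{algorithmic}
\end{algorithm}

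\begin{theorem}\label{thm:main}
Let $d\ge3$ and let $P_1,\ldots,P_d\in\R^{n\times n}$ be projectors of rank at most $r$. Let $P$ be the projector onto the random subspace that Algorithm~\ref{alg:merge} returns for their ranges and $V=\R^n$. Then $P$ has rank at most $r$, and every antisymmetric tensor $\calA\in\R^{n\times\cdots\times n}$ of order $d$ satisfies
\[
 \E\,\|\calA-P^{\otimes d}\calA\|^2\le\frac1{c_d}\,\|\calA-(P_1\otimes\cdots\otimes P_d)\calA\|^2 .
\]
\end{theorem}

\begin{proof}
Let $\bfT=\bfT(P_1,\ldots,P_d)$. By~\eqref{eq:errT}, the asserted inequality is equivalent to
\begin{equation}\label{eq:goal}
 \langle\calA,(\bfT-p_dI)\calA\rangle\le c_d\,\E\,\langle\calA,P^{\otimes d}\calA\rangle .
\end{equation}
We use induction on $n$. For $n\le r$, we have $P=I$ and~\eqref{eq:goal} follows from $\bfT\preceq I$. Let $m=n-r\ge1$. Enlarging the projectors increases $\bfT$, so we may assume that they have rank $r$. Then $\sum_iq_i=m$. In the first two branches of the algorithm, $P$ removes a random set $S$ of $m$ eigenvectors of $\bar Q$. It has rank $r$, and
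\begin{equation}\label{eq:EP}
 \E[P^{\otimes d}]\,x_J=\PP(S\cap J=\emptyset)\,x_J .
\end{equation}

\emph{Case $m=1$.} Lemma~\ref{lem:diag} applies with $L=d\bar Q$. Together with Lemma~\ref{lem:scalar}, it shows that every $x_J$ is an eigenvector of $\bfT-p_dI$ with an eigenvalue not larger than
\[
 c_d\Big(1-\sum_{i\in J}q_i\Big)=c_d\,\PP(S\cap J=\emptyset).
\]
In view of~\eqref{eq:EP}, this gives~\eqref{eq:goal}.

\emph{Case $m\ge2$ and $q_1<c_d$.} We apply Lemma~\ref{lem:exchange} with $\theta=1/d$, $s=d/(d-1)$, and $R_\mu=Q_\mu$. All $P'_\mu$ are then equal to $M=I-s\bar Q$, which is positive definite because $sq_1<1$. The lemma yields
\[
 I-\bfT\succeq\frac{d-1}d\,(I-M^{\otimes d}).
\]
The operator on the right multiplies $x_J$ by $\ell(J)$. By Lemma~\ref{lem:sample} and~\eqref{eq:EP}, it dominates $c_d(I-\E[P^{\otimes d}])$ on antisymmetric tensors, which is~\eqref{eq:goal}.

\emph{Case $m\ge2$ and $q_1\ge c_d$.} Let $M$ and $\hat P_\mu$ be given by Lemma~\ref{lem:deflate}. The $\hat P_\mu$ have rank at most $r$ and their ranges lie in the space $x_1^\perp$ of dimension $n-1$. The tensor $\calB=(M^{1/2})^{\otimes d}\calA$ is antisymmetric and belongs to $(x_1^\perp)^{\otimes d}$. Let $\hat P$ be the projector onto $\hat\calU$. By~\eqref{eq:deflate} and the induction hypothesis,
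\begin{align*}
 \langle\calA,(\bfT-p_dI)\calA\rangle&\le\big\langle\calB,\big(\bfT(\hat P_1,\ldots,\hat P_d)-p_dI\big)\calB\big\rangle\\
 &\le c_d\,\E\,\langle\calB,\hat P^{\otimes d}\calB\rangle=c_d\,\E\,\big\langle\calA,(M^{1/2}\hat PM^{1/2})^{\otimes d}\calA\big\rangle .
\end{align*}
The matrix $M^{1/2}\hat PM^{1/2}$ lies between $0$ and $I$, and its range $M^{1/2}\hat\calU$ has dimension at most $r$. It is therefore bounded by the projector $P$ onto this range, and~\eqref{eq:goal} follows.
\end{proof}

\begin{corollary}\label{cor:main}
Let $d\ge3$. For all $n$ and $r$, every antisymmetric tensor $\calA\in\R^{n\times\cdots\times n}$ of order $d$ satisfies
\[
 \ea_r(\calA)^2\le C_d\,\varepsilon_r(\calA)^2,\qquad\text{where}\quad C_3=\frac85,\quad C_d=\frac{d!}{d!-D_d}\quad(d\ge4).
\]
Equality with nonzero errors is attained for all $n>r$ if $d=3$ and $r\ge4$, and also if $d\ge4$ and either $r=2d-1$ or $r\ge2d+1$.
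\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to projectors that attain $\varepsilon_r(\calA)$. The tensors from Theorem~\ref{thm:examples} satisfy the reverse inequality.
\end{proof}

\begin{remark}
The proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main} remain valid for complex tensors, with conjugate transposes in place of transposes. One may also run Algorithm~\ref{alg:merge} in $V=\calU_1+\cdots+\calU_d$, which has dimension at most $dr$. If $\Pi$ projects onto this space, the two squared errors for $\calA$ exceed those for $\Pi^{\otimes d}\calA$ by the same amount $\|\calA-\Pi^{\otimes d}\calA\|^2$, and the bound persists. In particular, \eqref{eq:main} holds for fermionic wave functions over an infinite-dimensional Hilbert space.
\end{remark}

A simpler rule is used in~\cite[Sec.~3.1]{BK}, where the output of HOOI is made antisymmetric by taking the best of its $d$ factors in all modes. Lemma~\ref{lem:exchange} shows that this rule also has a guarantee that does not deteriorate with $d$, although we obtain a larger constant.

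\begin{corollary}\label{cor:simple}
For projectors $P_1,\ldots,P_d$ and an antisymmetric tensor $\calA$ of order $d\ge3$,
\[
 \min_\mu\|\calA-P_\mu^{\otimes d}\calA\|^2\le\frac{2d}{d-1}\,\|\calA-(P_1\otimes\cdots\otimes P_d)\calA\|^2 .
\]
\end{corollary}

\begin{proof}
Let $\bfN=\sum_{k=1}^d\bar Q^{(k)}$, where $\bar Q^{(k)}$ multiplies with $\bar Q$ in mode $k$, and let $\bfY=\frac1d\sum_\mu(I-P_\mu^{\otimes d})$. Then $0\preceq\bfY\preceq I$, and $I-P_\mu^{\otimes d}\preceq\sum_kQ_\mu^{(k)}$ gives $\bfY\preceq\bfN$. The function $f(x)=x/(1+x)$ is operator monotone on $[0,\infty)$, and $1-\prod_k(1-y_k)\ge f(\sum_ky_k)$ holds for $y_k\in[0,1]$. Lemma~\ref{lem:exchange} with $\theta=1/d$, $s=1$, and $R_\mu=Q_\mu$ thus yields
\[
 \frac d{d-1}\big(I-\bfT(P_1,\ldots,P_d)\big)\succeq I-(I-\bar Q)^{\otimes d}\succeq f(\bfN)\succeq f(\bfY)\succeq\frac12\bfY .
\]
The claim follows from~\eqref{eq:errT}.
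\end{proof}

\section{Multilinear rank-$d$ approximation}\label{sec:rankd}

Theorem~\ref{thm:examples} does not cover $r=d$, where~\eqref{eq:str} is a multiple of one Slater determinant. In this case,
\begin{equation}\label{eq:slater}
 \ea_d(\calA)^2=\|\calA\|^2-\max\big\langle\calA,\sqrt{d!}\,\anti(u_1\otimes\cdots\otimes u_d)\big\rangle^2,
\end{equation}
with the maximum taken over orthonormal vectors $u_1,\ldots,u_d$. Unstructured approximations can be strictly better here as well.

\begin{theorem}\label{thm:rankd}
Let $d=3$ and $n\ge7$, or let $d\ge14$ and $n\ge d+2$. Then there is a real antisymmetric tensor $\calA\in\R^{n\times\cdots\times n}$ of order $d$ with $\varepsilon_d(\calA)<\ea_d(\calA)$.
\end{theorem}

\begin{proof}
It suffices to treat the smallest $n$. For $d=3$, consider
\[
 \calA=e_{123}+e_{145}+e_{167}+e_{246}-e_{257}-e_{347}-e_{356},\qquad\|\calA\|^2=7 .
\]
The tensor $\sqrt6\,\calA$ represents the trilinear form $\langle x\times y,z\rangle$ of the cross product in $\R^7$, which satisfies $\|x\times y\|\le\|x\|\,\|y\|$; see~\cite{Harvey1982}. The maximum in~\eqref{eq:slater} is therefore $1$, and $\ea_3(\calA)^2=6$. On the other hand, any two distinct indices from $\{4,5,6,7\}$ occur together in exactly one term of $\calA$, and the third index of this term lies in $\{1,2,3\}$. The subtensor with indices in $\{1,2,3\}\times\{4,5,6\}\times\{4,5,7\}$ thus has seven entries of modulus $1/\sqrt6$. Keeping only this subtensor shows that $\varepsilon_3(\calA)^2\le7-7/6<6$.

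For $d\ge14$ and $n=d+2$, let $\kappa=\lfloor n/2\rfloor\ge8$ and
\[
 \calA=\sum_{k=1}^\kappa e_{\{1,\ldots,n\}\setminus\{2k-1,2k\}},\qquad\|\calA\|^2=\kappa .
\]
The Hodge star is an isometry that maps Slater determinants to Slater determinants. It maps $\calA$ to $G/\sqrt2$, where $G$ is a skew-symmetric matrix of spectral norm $1$. The maximum in~\eqref{eq:slater} is hence equal to $\max(u_1^TGu_2)^2=1$. For independent, uniformly distributed projectors $P_\mu$ of rank $d$, we have $\E P_\mu=(d/n)I$ and
\[
 \E\,\|(P_1\otimes\cdots\otimes P_d)\calA\|^2=\kappa\Big(\frac d{d+2}\Big)^d>8e^{-2}>1 .
\]
Some choice of projectors therefore has a squared error below $\kappa-1=\ea_d(\calA)^2$.
\end{proof}

\begin{corollary}\label{cor:conj}
Let $d\ge3$ and $n>r\ge d+1$, or let $r=d$ with $d$ and $n$ as in Theorem~\ref{thm:rankd}. Then the space of real antisymmetric $n\times\cdots\times n$ tensors of order $d$ contains a nonempty open set on which no best approximation of multilinear rank at most $(r,\ldots,r)$ is antisymmetric. In particular, the conjecture from~\cite[Sec.~3.3]{BK} is false for every $r\ge3$.
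\end{corollary}

\begin{proof}
By continuity, the set on which $\varepsilon_r(\calA)<\ea_r(\calA)$ is open. It is not empty by Theorems~\ref{thm:examples} and~\ref{thm:rankd}.
\end{proof}

\section{Conclusions}

Best low multilinear rank approximations of antisymmetric tensors can break antisymmetry, and they can do so stably under perturbations. For each order $d\ge3$, the worst-case price of restoring it is exactly the factor $1/c_d\le8/5$ in the squared error. Algorithm~\ref{alg:merge} meets this bound in expectation for the output of any unstructured method, using the factor matrices alone.

Some questions remain. We have not determined the sharp constant for the individual ranks $d\le r\le2d$ that are not covered by the equality statement in Corollary~\ref{cor:main}. For $r=d$ and $4\le d\le13$, we have not decided whether antisymmetry costs anything at all. The iteration~\eqref{eq:iteration} converges, but we have not analyzed its speed. Finally, we do not know whether the simple rule in Corollary~\ref{cor:simple} already achieves the constant $1/c_d$.

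\end{document}
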